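# Zero-Profit Curves and Their Obstructions in Multi-Asset Market Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated Market Makers (AMMs) lose money to informed traders unless their curves account for what each trade says about the external price. Nadkarni, Kulkarni and Viswanath showed that, with one risky asset, a curve earning zero expected profit at every trader price must solve an ordinary differential equation. We allow any number of assets and decide when the corresponding equation has an incentive compatible solution near the operating point. We assume that the posterior mean of the external price is smooth there, and that its derivative, the gain matrix, is diagonalizable with eigenvalues in $(0,1)$. A zero-profit curve with no bid-ask spread then exists locally if and only if an explicit finite list of Taylor coefficients vanishes. The list is empty exactly when the extreme gains satisfy $1-k_{\min}<2(1-k_{\max})$. When the test is passed, we construct curves that reveal the trader's price. When it fails, we determine the exact infimum of the markups that spread-free, loss-free curves can achieve locally. For Gaussian trader noise, the test is a condition on posterior cumulants. In the Lognormal model, it can already fail with two correlated assets.

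## 1 Introduction

A market maker facing informed traders has to charge for the information carried by each order. If it charges too little, its liquidity providers lose money to arbitrage [10]. If it charges too much, a rival can undercut it. Glosten and Milgrom [6] identified the balance: each trade should be executed at the expected value of the asset given that trade.

**Optimally efficient curves.** Nadkarni, Kulkarni and Viswanath [11] applied this principle to AMMs that have no price oracle. Their main theorem concerns one risky asset. It states that a zero-profit demand curve solves an ordinary differential equation, and that its operating point is a fixed point of the posterior mean. They analyze this equation for Gaussian and Lognormal prices using the Kalman filter.

**Pools with several assets.** Token prices are correlated, so an order for one token carries information about the others. For a pool with several assets, the zero-profit condition becomes a linear first-order partial differential equation for the trader's surplus. Solutions can be propagated along characteristics. However, only the *convex* solutions describe incentive compatible curves.

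**Conditions for existence.** With one asset, convexity comes down to monotonicity of the posterior mean. With several assets, it can fail in every neighbourhood of the operating point, even for beliefs arbitrarily close to Gaussian. This requires trades to be much more informative about one portfolio than about another. Our aim is to find the exact condition, and to measure how far a market maker must depart from zero profit when it fails.

### 1.1 Our contributions

Our main results concern *regular* operating points, where the posterior mean is smooth and its derivative is diagonalizable with eigenvalues in $(0,1)$.

**An exact test for existence** (Section 4). For any number of assets, we give a finite necessary and sufficient condition for a spread-free zero-profit curve to exist near a regular point (Theorem 2). When it holds, we construct curves that reveal the trader's price. We also show that every solution comes from the linearized model by one fixed change of coordinates.

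**Gaussian trader noise** (Section 5.1). For arbitrary beliefs, the test requires certain posterior cumulants to vanish. Gaussian beliefs admit solutions on the whole price space. For a class of small perturbations, global solutions survive below a threshold on the gains, while at or above it even local ones can disappear (Theorem 3).

**Lognormal prices** (Section 5.2). We classify the Lognormal models that pass the test (Theorem 4), and give a two-asset market that fails it.

**The least possible markup** (Section 6). We compute how small the ratio of the market maker's profit to the trader's surplus can be kept near a regular point, among spread-free curves that never lose in expectation (Theorem 5).

## 2 Related work

The problem comes from the literature on AMMs and on competitive pricing under adverse selection. The methods come from the local theory of flows.

**Automated Market Makers:** The closest work is [11], whose model and objective we adopt. Milionis, Moallemi and Roughgarden [9] find the profit-maximizing demand curve for one asset. Curry, Fan and Parkes [2] treat profit maximization with several assets, using Rochet's description of incentive compatibility by convex functions [14]. The profit formula (2) below appears in their work. They maximize its average, whereas we ask when it can vanish at every price.

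**Competitive price schedules:** Glosten [5] derived separating zero-profit schedules for one asset from a differential equation. Mailath and Nöldeke [8] characterized market breakdown in that setting when private information has unbounded support. The one-asset part of Theorem 1 is the analogue of Glosten's calculation. The failure that we find is local and needs at least two assets. Quinzii and Rochet [13] and Engers [4] construct separating outcomes in multidimensional signalling models, under structural conditions on costs and values. We know of no counterpart of Theorems 2 and 5 in this literature.

**Linearization of flows:** A zero-profit surplus is an eigenfunction of a flow with an attracting fixed point. Linearizing coordinates for such flows go back to Sternberg [15]. Kvalheim and Revzen [7] construct eigenfunctions as limits, and show by planar examples that the limits can diverge when the spectrum is spread out. The ratio two also appears as a no-resonance condition for Loewner equations [1]. We borrow the limit construction and the use of polynomial approximate eigenfunctions. We also use the principle that strong convexity survives nearly linear maps, as in Polyak [12]. What we add is a criterion for a *convex* eigenfunction to exist, together with its quantitative version.

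## 3 Preliminaries and model

We use the model of [11] with $d$ risky assets and a numeraire. We fix a time step $t$ and mostly omit it from the notation.

**Prices and beliefs:** The external price $p_{ext}\in\mathbb R^d$ is hidden. A trader arrives with a noisy observation $p_{trad}$ of it. Given the history $\mathcal H_{t-1}$, the market maker computes

$$\beta(p)=E[p_{ext}\mid \mathcal H_{t-1},\ p_{trad}=p],\qquad F(p)=p-\beta(p).\tag{1}$$

**Trade actions:** The market maker holds asset reserves $x_0$ and numeraire $y_0$, and publishes a demand curve $g$. A trader with price $p$ buys the bundle $q(p)=x_0-g(p)$. Its *surplus* $u(p)$ is $p\cdot q(p)$ minus its payment. Incentive compatibility means that no other available trade gives a larger surplus. This holds exactly when $u$ is convex and $q(p)$ is a subgradient of $u$ at $p$ [14].

**Market maker:** We therefore identify a curve with its surplus. A *range* is an open convex set $\Omega$ of prices. A *curve* on $\Omega$ with *operating point* $p_0\in\Omega$ is a convex function $u:\Omega\to[0,\infty)$ with $u(p_0)=0$. No smoothness is required.

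**Objective:** Almost every trader price $p$ leads to the trade $\nabla u(p)$ and the payment $p\cdot\nabla u(p)-u(p)$. The market maker's expected profit is then

$$\pi(p)=F(p)\cdot\nabla u(p)-u(p).\tag{2}$$

A curve is *optimal* on $\Omega$ if $\pi=0$ almost everywhere in $\Omega$. For $d=1$, this is the condition of [11] that the net trade price equals $\beta(p)$.

**Spread-free and expressive curves:** Refusing all trades is trivially optimal, so we ask for more. A curve is *spread-free* if $u(p)>0$ for every $p\ne p_0$. It is *expressive* if $u$ is strictly convex. An expressive curve is spread-free, and its trades identify $p_{trad}$ within the range. The Bayesian update in [11] requires this identification.

**Ranges and reserves:** Multiplying $u$ by a positive constant preserves all these properties. On a range whose closure is compact in $\Omega$, a curve can thus be scaled to fit any positive reserves. We make no claim about the profit from traders whose prices lie outside the range.

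## 4 Differential equation for the optimal curve

By (2), the optimal curves are the convex solutions of

$$(p-\beta(p))\cdot\nabla u(p)=u(p)\tag{3}$$

with $u\ge0$ and $u(p_0)=0$. Let $\psi_s$ be the flow of $\dot p=\beta(p)-p$. The variable $s$ is auxiliary and unrelated to trading time.

**Theorem 1.** *Let $\beta$ be $C^1$ on a range $\Omega$.*

*(i) A curve $u$ is optimal if and only if*

$$u(\psi_s(p))=e^{-s}u(p)\tag{4}$$

*whenever the trajectory from $p$ stays in $\Omega$ during $[0,s]$. The operating point of a spread-free optimal curve is the unique fixed point of $\beta$ in $\Omega$.*

*(ii) For $d=1$, a spread-free optimal curve operating at $p_0$ exists if and only if $\beta$ is nondecreasing and $p-\beta(p)$ has the sign of $p-p_0$ throughout $\Omega$. These curves are exactly*

$$u(p)=C_\pm\exp\left(\int_{p_\pm}^p\frac{d\xi}{\xi-\beta(\xi)}\right)\quad\text{for }\pm(p-p_0)>0,\tag{5}$$

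*where $p_-<p_0<p_+$ are fixed points of reference in $\Omega$ and $C_\pm>0$.*

For $d=1$, differentiating (3) and substituting $u'=x_0-g$ gives $(\beta-p)g'+\beta'g-\beta'x_0=0$. This is the equation in [11, Theorem 1].

**Regular points:** A fixed point $p_0$ of $\beta$ is *regular* if $\beta$ is $C^\infty$ near it and the *gain matrix* $K=D\beta(p_0)$ has a real eigenbasis $v_1,\dots,v_d$ with eigenvalues $1>k_1\ge\dots\ge k_d>0$. Put

$$A=I-K,\qquad a_i=1-k_i,\qquad\text{so that}\quad 0<a_1\le\dots\le a_d<1.$$

Equation (3) is invariant under affine changes of coordinates. We write $p=p_0+\sum_i z_iv_i$, and let $\beta_i(z)$ be the $i$th coordinate of $\beta(p)-p_0$. Norms are Euclidean in these coordinates.

An *obstruction* is a pair of an index $i$ and a multi-index $\alpha$ such that

$$|\alpha|\ge2,\qquad \alpha\cdot a\le a_i,\qquad \partial^\alpha\beta_i(0)\ne0.\tag{6}$$

Only derivatives of order at most $a_d/a_1$ can occur.

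**Templates:** A *template* is a convex function $U:\mathbb R^d\to[0,\infty)$ with $U(e^{sA}w)=e^sU(w)$ for all $s,w$. By (4), templates are the optimal curves of the linearized model. A template is *strong* if it is strongly convex near every $w\neq0$. We will show that

$$U_*(w)=\int_{-\infty}^{\infty}e^{-s}\left(\sqrt{1+|e^{sA}w|^2}-2\right)_+ds\tag{7}$$

is a strong $C^1$ template. Our main result is the following.

**Theorem 2.** *Let $p_0$ be a regular fixed point. For curves operating at $p_0$, the following are equivalent.*

*(a) Some range carries a spread-free optimal curve.*

*(b) Some range carries an expressive $C^1$ optimal curve.*

*(c) There is no obstruction.*

*When these conditions hold, the limit*

$$h(z)=\lim_{s\to\infty}e^{sA}\psi_s(z)\tag{8}$$

*is a $C^2$ change of coordinates near $0$. For every strong template $U$, the function $U\circ h$ is an expressive optimal curve on some range. Conversely, every optimal curve operating at $p_0$ equals $U\circ h$ near $p_0$ for a unique template $U$.*

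**A threshold on the gains:** If $a_d<2a_1$, no pair satisfies (6), so a local solution always exists. This covers one asset, and also any number of assets when all gains are at most $1/2$. If $a_d\ge2a_1$, the single inequality $\partial_1^2\beta_d(0)\ne0$ rules out a spread-free solution on every range around $p_0$.

**Why convexity fails:** Suppose that $F(z)=(a_1z_1,\ a_2z_2+z_1^2)$ with $a_2>2a_1$. The flow presses a neighbourhood of the origin onto a parabola faster than the remaining arc straightens. The image of the neighbourhood therefore ceases to be convex. Yet (4) requires the flow to carry each sublevel set of $u$ onto another one. The proof shows that every obstruction produces a picture of this kind.

## 5 Optimal solutions for special cases

We now apply the test to the two noise models of [11].

### 5.1 Gaussian trader noise with arbitrary beliefs

A linear change of coordinates turns any nonsingular noise covariance into the identity.

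**Theorem 3.** *Let $p_{trad}-p_{ext}\sim\mathcal N(0,I)$ be independent of $p_{ext}$ and of the history. Suppose the belief about $p_{ext}$ is not supported in a hyperplane.*

*(i) The regular fixed points are the nondegenerate local maxima of the density of $p_{trad}$. At such a point, $K$ is the posterior covariance. Let $X$ denote $p_{ext}-p_0$ in an orthonormal eigenbasis of $K$. There is no obstruction if and only if, given $p_{trad}=p_0$, the joint cumulant of $X_i,X_{j_1},\dots,X_{j_r}$ vanishes whenever $r\ge2$ and $a_{j_1}+\dots+a_{j_r}\le a_i$.*

*(ii) If the belief is Gaussian with mean $p_0$, the optimal curves on $\mathbb R^d$ operating at $p_0$ are exactly the templates. An expressive example is $\sum_i|z_i|^{1/a_i}$.*

*(iii) Multiply this Gaussian belief by $1+\varepsilon\varphi$ and renormalize. Assume that $\varphi$ is bounded, has compact support, and is orthogonal to all polynomials of degree at most two under the unperturbed posterior at $p_0$. Then the following hold for all sufficiently small $\varepsilon\ne0$.*

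- *If $a_d<2a_1$, an expressive optimal curve exists on all of $\mathbb R^d$.*
- *If $a_d\ge2a_1$ and $\varphi$ is not orthogonal to $X_1^2X_d$, no range carries a spread-free optimal curve operating at $p_0$.*

**Sharpness of the threshold:** Functions $\varphi$ as in the last case exist, because monomials are linearly independent on a ball. Thus the condition $a_d<2a_1$ cannot be weakened to any other condition on the gains alone.

**The need for a range:** In case (ii), a curve with bounded trade sizes is Lipschitz. If it is optimal on all of $\mathbb R^d$, then $u(z)=e^{-s}u(e^{sA}z)\le Ce^{(a_d-1)s}|z|\to0$. So a nonzero curve with bounded trades can be optimal only on a restricted range.

### 5.2 Lognormal prices

Exponentials and logarithms of vectors are taken entrywise, and $\odot$ denotes the entrywise product.

**Theorem 4.** *Given the history, let $\log p_{ext}\sim\mathcal N(\mu,P)$ and, independently, $\log p_{trad}-\log p_{ext}\sim\mathcal N(0,\Sigma)$. Assume that $P$ and $\Sigma$ are positive definite, and let $K=P(P+\Sigma)^{-1}$ be the Kalman gain. The unique fixed point of $\beta$ is*

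$$p_0=\exp\left(\mu+\tfrac12(I-K)^{-1}\operatorname{diag}\big((I-K)P\big)\right).$$

*Choose asset units so that $p_0=(1,\dots,1)$. Then $p_0$ is regular with gain matrix $K$. Write $v_j\odot v_l=\sum_iM^i_{jl}v_i$. Some range carries a spread-free optimal curve if and only if*

$$M^i_{jl}=0\quad\text{whenever }a_j+a_l\le a_i.\tag{9}$$

*In that case there is an expressive one on a range that depends only on $K$. For $d=2$, condition (9) holds if and only if $a_2<2a_1$ or $v_1$ is parallel to $(1,0)$, $(0,1)$ or $(1,1)$.*

**One asset:** For $d=1$, formula (5) gives

$$u(p)=\begin{cases}x_0\,(p^{a}-p_0^{a})^{1/a}&p\ge p_0,\\ (y_0/p_0)\,(p_0^{a}-p^{a})^{1/a}&p\le p_0,\end{cases}\qquad a=1-K.$$

This curve is optimal and expressive on all of $(0,\infty)$. It respects the reserves, since $u'<x_0$ and the payout $u-pu'$ is at most $u(0^+)=y_0$. By comparison, the curves displayed in [11, Theorems 2 and 3] buy from every seller at the flat price $p_0>\beta(p)$, and so make an expected loss on that side.

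**Two assets with no solution:** Let $\Sigma=\eta^2I$, and let log prices follow a Gaussian random walk with jump covariance

$$\frac{\eta^2}{60}\begin{pmatrix}109&52\\52&31\end{pmatrix}.$$

The correlation is about $0.89$. The eigenvectors are $(2,1)$ and $(1,-2)$, with eigenvalues $\sigma^2=9\eta^2/4$ and $\sigma^2=\eta^2/12$. In each eigendirection, the steady-state Kalman gain solves $k^2/(1-k)=\sigma^2/\eta^2$. Hence $(a_1,a_2)=(1/4,3/4)$ and $v_1=(2,1)$. In steady state, this market has no spread-free optimal curve on any range.

**Short block times:** Scaling both $P$ and $\Sigma$ by $\varepsilon$ leaves $K$ unchanged. When (9) holds, the range therefore stays fixed relative to $p_0$. By the Gaussian tail bound, a trader falls outside it with probability $O(e^{-c/\varepsilon})$ for some $c>0$.

## 6 Implications for markets with no optimal curve

When there is an obstruction, a spread-free market maker has to depart from zero profit. We say that a curve has *markup at most $\lambda$* if $0\le\pi\le\lambda u$ almost everywhere on its range. Such a curve never loses in expectation, and earns at most $\lambda$ times the trader's surplus.

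**Generated directions:** At a regular point, assign costs to eigenvectors of $A$ by two rules.

1. Every eigenvector with eigenvalue $a$ is *generated at cost* $a$.
2. If $w_1,\dots,w_m$, with $m\ge2$, are generated at costs $\omega_1,\dots,\omega_m$, then each nonzero eigenspace component of $D^m\beta(p_0)[w_1,\dots,w_m]$ is generated at cost $\omega_1+\dots+\omega_m$.

Let $\rho^*$ be the largest ratio $a/\omega$ such that an eigenvector with eigenvalue $a$ is generated at cost $\omega$. Costs above $a_d$ do not matter, and by multilinearity one may start from an eigenbasis. Computing $\rho^*$ is therefore a finite calculation. The second rule always costs at least $2a_1$, so

$$1\le\rho^*\le\max\left(1,\frac{a_d}{2a_1}\right).\tag{10}$$

The upper bound is attained whenever $\partial_1^2\beta_d(0)\ne0$.

**Theorem 5.** *Let $p_0$ be a regular fixed point, and consider curves operating at $p_0$.*

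*(i) If a spread-free curve satisfies $c_1u\le u+\pi\le c_2u$ almost everywhere near $p_0$, with $c_1>0$, then $c_2/c_1\ge\rho^*$.*

*(ii) For every $\rho>\rho^*$, some range carries an expressive curve with markup at most $\rho-1$.*

*In particular, the infimum of the markups of spread-free curves, over all ranges around $p_0$, is $\rho^*-1$.*

**Size of the markup:** The two-asset market of Section 5.2 has $\rho^*=3/2$. Every spread-free curve that avoids losses there has markup at least $50\%$, however narrow its range.

**Sensitivity to beliefs:** In the last case of Theorem 3(iii), the infimum is $a_d/(2a_1)-1$ for every small $\varepsilon\neq0$, and it is $0$ at $\varepsilon=0$. When $a_d>2a_1$, the required markup therefore does not tend to zero as the belief approaches a Gaussian.

## 7 Conclusion and Future Work

**Wider ranges:** Theorem 2 settles local existence at regular points. We obtain solutions on the whole price space only for one asset and for the beliefs in Theorem 3(ii) and (iii). A general criterion for a prescribed range remains open.

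**Other gain matrices:** Other noise laws may produce complex gains or Jordan blocks. Our theorems do not cover these, nor gains outside $(0,1)$.

**Pooling traders:** A curve that gives many trader prices the same trade could break even on each trade without breaking even at each price. It would be useful to know how much information such a curve must give up when there is an obstruction.

## A Proof of Theorem 1

**Lemma 6.** *Let $\beta$ be $C^1$ on $\Omega$, and let a curve satisfy $c_1u\le F\cdot\nabla u\le c_2u$ almost everywhere. If the trajectory from $p$ stays in $\Omega$ during $[0,s]$, then*

$$e^{-c_2s}u(p)\le u(\psi_s(p))\le e^{-c_1s}u(p).$$

*Proof.* Trajectories from points $p'$ near $p$ also stay in $\Omega$. Each $\psi_r$ is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null. By Fubini's theorem, for almost every such $p'$, the function $u$ is differentiable and satisfies the hypothesis at $\psi_r(p')$ for almost every $r$. The function $r\mapsto u(\psi_r(p'))$ is Lipschitz, with derivative $-F\cdot\nabla u$ almost everywhere. Integration gives the bounds at $p'$, and continuity gives them at $p$. ∎

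**Part (i).** Lemma 6 with $c_1=c_2=1$ gives (4). Conversely, differentiating (4) at $s=0$ gives (3) wherever $u$ is differentiable.

Let $u$ be spread-free and optimal. Then (4) gives $u(\psi_s(p_0))=0$, so $\psi_s(p_0)=p_0$ and $F(p_0)=0$. At any fixed point $p$, equation (4) gives $u(p)=0$, so $p=p_0$.

**Part (ii).** Let $u$ be spread-free and optimal. Away from $p_0$ we have $F\ne0$ by (i), and $(\log u)'=1/F$ almost everywhere. This gives (5), and hence

$$u'=u/F,\qquad u''=\beta'u/F^2.$$

Convexity forces $\beta'\ge0$. It also forces $u'$, and therefore $F$, to have the sign of $p-p_0$.

Conversely, assume these two conditions. Since $|F(p)|\le C|p-p_0|$ near $p_0$, the function (5) tends to $0$ at $p_0$. It is convex on each side, decreasing on the left and increasing on the right. It is therefore convex, and it satisfies (3). ∎

## B Proof of Theorem 2

We work in the coordinates $z$ and write $F(z)=Az+N(z)$. Fix an integer $n$ with $na_1\ge2$. Taylor's theorem gives

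$$N_i(z)=\sum_{2\le|\alpha|\le n}\nu_{i\alpha}z^\alpha+T_i(z),\qquad |D^jT(z)|\le C|z|^{n+1-j}\quad(j=0,1,2).\tag{11}$$

Here $\nu_{i\alpha}\neq0$ exactly when $\partial^\alpha\beta_i(0)\ne0$.

A *small ball* $\mathcal B$ is a closed ball about $0$, of radius at most one, on which (11) holds and the symmetric part of $DF$ is at least $(a_1/2)I$. On such a ball, $|\psi_s(z)|\le e^{-a_1s/2}|z|$ for all $s\ge0$.

**Lemma 7.** *Let $u$ be spread-free, with $c_1u\le F\cdot\nabla u\le c_2u$ almost everywhere near a small ball $\mathcal B$ and $c_1>0$. Put $\rho=c_2/c_1$, choose $0<c<\min_{\partial\mathcal B}u$, and let $S_s=\{z\in\mathcal B:u(z)\le ce^{-c_1s}\}$. These sets are compact convex neighbourhoods of $0$ that shrink to $\{0\}$. For $r,s\ge0$,*

$$\psi_r(S_s)\subseteq S_{s+r},\qquad S_s\subseteq\psi_{s/\rho}(S_0).\tag{12}$$

*Proof.* The first assertion holds because $u$ is continuous, convex and positive away from $0$. The first inclusion follows from Lemma 6.

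For the second, run the flow backwards from $z\in S_s$. While the trajectory is in $\mathcal B$ and $r\le s/\rho$, Lemma 6 gives $u(\psi_{-r}(z))\le e^{c_2r}u(z)\le c$. So the trajectory cannot reach $\partial\mathcal B$, and $\psi_{-s/\rho}(z)\in S_0$. ∎

Clearly (b) implies (a). We prove the other two implications and then the representation.

### B.1 Condition (a) implies (c)

Suppose that $u$ is spread-free and optimal, and that an obstruction exists.

**Step 1: choice of weights.** Let $\gamma$ be the least value of $\alpha\cdot a$ among obstructions, attained at $(i,\alpha^*)$. Put

$$J=\{j:a_j<\gamma\},\qquad b_j=\min(a_j,\gamma),\qquad B=\operatorname{diag}(b_j).$$

We claim that $\nu_{j\alpha}\ne0$ implies $\alpha\cdot b\ge b_j$. We also claim that equality requires $j\notin J$ and that $z^\alpha$ involve only the variables $z_J$.

If $z^\alpha$ involves a variable outside $J$, then $\alpha\cdot b\ge\gamma+a_1>b_j$. Otherwise $\alpha\cdot b=\alpha\cdot a$, and there are two cases.

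- If $(j,\alpha)$ is not an obstruction, then $\alpha\cdot a>a_j\ge b_j$.
- If it is an obstruction, then $a_j\ge\alpha\cdot a\ge\gamma$. So $j\notin J$ and $\alpha\cdot b\ge\gamma=b_j$.

This proves the claims.

Let $Q_j(z_J)$ be the sum of the terms $\nu_{j\alpha}z^\alpha$ with $\alpha\cdot b=b_j$. Then $Q_j=0$ for $j\in J$. Also $Q_i\ne0$, since every variable in $z^{\alpha^*}$ has weight less than $\gamma$. By (11), there is $\theta>0$ such that

$$e^{sB}N(e^{-sB}y)=Q(y_J)+E(s,y),\qquad |E(s,y)|\le Ce^{-\theta s}\big(|y|^2+|y|^{n+1}\big)\tag{13}$$

whenever $s\ge0$ and $e^{-sB}y$ lies in a fixed small ball.

**Step 2: a growth bound.** Choose $\varepsilon\in(0,1)$ with $(n+1)\varepsilon\gamma\le\theta/2$. The function $\tilde y(s)=e^{(1-\varepsilon)sB}\psi_s(z)$ satisfies

$$\dot{\tilde y}=-\big(A-(1-\varepsilon)B\big)\tilde y-Q(\tilde y_J)-E\big((1-\varepsilon)s,\tilde y\big).$$

The diagonal matrix here is at least $\varepsilon a_1I$. The other terms are $O(|\tilde y|^2)$ for $|\tilde y|\le1$, uniformly in $s$. Hence $|\tilde y|$ is nonincreasing for all $z$ in a sufficiently small ball $\mathcal B$, which we take inside the range of $u$.

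It follows that $y(s)=e^{sB}\psi_s(z)$ satisfies $|y(s)|\le e^{\varepsilon\gamma s}|z|$. By (13),

$$\dot y=-(A-B)y-Q(y_J)+O\big(|z|^2e^{-\theta s/2}\big).$$

**Step 3: the limit.** For coordinates in $J$, the first two terms vanish. So, uniformly on $\mathcal B$,

$$y_J(s)=H(z)+O(e^{-\theta s/2}),$$

where $H$ is continuous and $H(z)=z_J+O(|z|^2)$. The $i$th coordinate then satisfies

$$\dot y_i=-(a_i-\gamma)y_i-Q_i(H(z))+O(e^{-\theta s/2}).$$

Let $\tau(s)=\int_0^se^{-(a_i-\gamma)r}dr$. By variation of constants, $y_i(s)+\tau(s)Q_i(H(z))$ tends uniformly to $0$ if $a_i>\gamma$. If $a_i=\gamma$, it stays uniformly bounded while $\tau(s)=s$. In both cases, the linear maps

$$L_s(z)=\Big((e^{a_js}z_j)_{j\in J},\ e^{\gamma s}z_i/\tau(s)\Big)$$

satisfy $L_s\psi_s(z)\to\Gamma(z):=\big(H(z),-Q_i(H(z))\big)$ uniformly on $\mathcal B$.

**Step 4: convexity.** Lemma 7 with $c_1=c_2=1$ gives $\psi_s(S_0)=S_s$. The sets $L_s\psi_s(S_0)$ are therefore convex, and so is their Hausdorff limit $\Gamma(S_0)$.

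This limit is the graph of $-Q_i$ over $H(S_0)$. So $H(S_0)$ is convex and $Q_i$ is affine on it. Since $H(z)=z_J+O(|z|^2)$, the set $H(S_0)$ lies in no hyperplane, and hence has nonempty interior. The polynomial $Q_i$ is thus affine. But it is nonzero and all its terms have degree at least two, which is a contradiction. ∎

### B.2 Condition (c) implies (b)

**The template $U_*$.** The function $\chi(w)=(\sqrt{1+|w|^2}-2)_+$ is convex and 1-Lipschitz. It vanishes for $|w|\le\sqrt3$ and has positive definite Hessian for $|w|>\sqrt3$.

For $w$ in a bounded set, the integrand of (7) vanishes when $s$ is sufficiently negative. For $s\ge0$, it is Lipschitz in $w$ with the integrable constant $e^{(a_d-1)s}$. So $U_*$ is finite and convex, and a shift of $s$ gives the scaling law.

At a given $w$, the integrand is differentiable for all but at most one $s$. By dominated convergence $U_*$ is differentiable, and being convex it is $C^1$. Near any $w\ne0$, a compact interval of values of $s$ with $|e^{sA}w|>2$ contributes a strongly convex function. Hence $U_*$ is strong.

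**Transporting a template.** Put $N_s(w)=e^{sA}N(e^{-sA}w)$ and $\mathcal R=\{1/2\le|w|\le3/2\}$.

**Lemma 8.** *For every strong template $U$ there is $\varepsilon_U>0$, independent of $N$, with the following property. Suppose that $s_0\in[-\infty,\infty)$, that $N_s$ is defined and smooth near $\mathcal R$ for $s>s_0$, and that*

$$\int_{s_0}^\infty\|N_s\|_{C^2(\mathcal R)}\,ds\le\varepsilon_U.$$

*Let $\Omega=\{z:|e^{s_0A}z|<1\}$, meaning $\mathbb R^d$ if $s_0=-\infty$. Then the limit (8) exists on $\Omega$, and $u=U\circ h$ is an expressive optimal curve there. It is $C^1$ if $U$ is.*

*Proof.* For fixed $s$, the function $y(r)=e^{rA}\psi_{r-s}(e^{-sA}w)$ solves $\dot y=-N_r(y)$ with $y(s)=w$. Let $\mathcal D$ be a closed ball, and let $\mathcal D'$ be the concentric ball with radius larger by $1/4$. Suppose that

$$\varepsilon=\int_s^\infty\|N_r\|_{C^2(\mathcal D')}\,dr<1/4.$$

Then solutions starting in $\mathcal D$ stay in $\mathcal D'$. Their derivatives in $w$ satisfy

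$$\partial_rDy=-DN_r\,Dy,\qquad \partial_rD^2y=-DN_r\,D^2y-D^2N_r[Dy,Dy].$$

Grönwall's inequality bounds $Dy$ and $D^2y$ by absolute constants. Hence $\int_s^\infty\|\dot y\|_{C^2(\mathcal D)}dr\le C\varepsilon$. So $y(r)$ converges in $C^2(\mathcal D)$, and its limit is

$$h_s(w)=e^{sA}h(e^{-sA}w),\qquad\text{with}\quad\|h_s-\mathrm{id}\|_{C^2(\mathcal D)}\le C\varepsilon.\tag{14}$$

Every $z\in\Omega\setminus\{0\}$ has the form $e^{-sA}w$ with $s>s_0$ and $|w|=1$. Apply (14) to the ball of radius $1/4$ about $w$, for which $\mathcal D'\subseteq\mathcal R$. This defines $h$ near $z$, shows that $h_s(w)\in\mathcal R$, and gives

$$u(e^{-sA}w')=e^{-s}U(h_s(w'))\quad\text{for }w'\text{ near }w.\tag{15}$$

By compactness, there are $\kappa,L>0$ such that every subgradient $\xi$ of $U$ at a point $x\in\mathcal R$ satisfies $|\xi|\le L$ and

$$U(x')\ge U(x)+\xi\cdot(x'-x)+\kappa|x'-x|^2\quad\text{for }x'\text{ near }x.$$

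Taking $x=h_s(w)$ and $x'=h_s(w')$, we obtain from (14)

$$U(h_s(w'))\ge U(h_s(w))+\xi\cdot Dh_s(w)(w'-w)+\big(\kappa(1-C\varepsilon)^2-LC\varepsilon\big)|w'-w|^2.$$

Choose $\varepsilon_U<1/4$ so small that the last coefficient is positive for all $\varepsilon\le\varepsilon_U$. Then, near every $z\neq0$, the function $u$ lies strictly above an affine function that touches it at $z$.

A strong template is positive away from $0$, since otherwise it would vanish on a segment. So (15) gives $u(z)>0$ for $z\ne0$, and the zero function is such a local support at $0$. Also $|z|\ge e^{-a_ds}$ when $s\ge0$, so (15) gives $u(z)=O(|z|^{1/a_d})$ near $0$. Thus $u$ is continuous and differentiable at $0$.

A continuous function with a strict local affine support at every point is strictly convex. Otherwise, on some segment, its difference from the chord would attain its maximum at an interior point, which the local support there forbids.

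Finally, (8) gives $h(\psi_r(z))=e^{-rA}h(z)$. So $u$ satisfies (4), and hence (3). If $U$ is $C^1$, then $u$ is convex and differentiable, and therefore $C^1$. ∎

**Applying the lemma.** In the $i$th coordinate of $N_s$, the term $\nu_{i\alpha}w^\alpha$ is multiplied by $e^{s(a_i-\alpha\cdot a)}$. Under (c), every such exponent with $\nu_{i\alpha}\ne0$ is negative. On a fixed ball, the remainder in (11) contributes $O(e^{s(a_d-(n+1)a_1)})$ in $C^2$. Therefore

$$\|N_s\|_{C^2}\to0\ \text{ exponentially as }s\to\infty,\text{ on every fixed ball.}\tag{16}$$

Lemma 8 thus applies to every strong template once $s_0$ is large. The choice $U=U_*$ gives (b). ∎

### B.3 Representation of all optimal curves

Assume (c). By (14) and (16), $h_s\to\mathrm{id}$ in $C^2$ on every ball about $0$. In particular $h$ is $C^2$ near $0$, with $h(0)=0$ and invertible derivative. It is therefore a local change of coordinates.

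Let $u$ be an optimal curve operating at $p_0$, and put $U=u\circ h^{-1}$ on a small neighbourhood of $0$. By (4), $U(e^{-rA}w)=e^{-r}U(w)$ for small $w$ and all $r\ge0$. So $U$ extends uniquely to a continuous function on $\mathbb R^d$ that obeys the scaling law.

On any fixed ball and for large $s$, the function $U(h_s(w))=e^su(e^{-sA}w)$ is convex. Letting $s\to\infty$ shows that $U$ is convex. Hence $U$ is a template. ∎

## C Proof of Theorem 3

**Part (i).** We use the exponential family identities behind Tweedie's formula [3]. Let $f$ be the belief, and put

$$\Lambda(p)=\log\int e^{p\cdot x-|x|^2/2}f(dx).$$

This function is finite and smooth everywhere. The posterior at $p$ has cumulant generating function $\xi\mapsto\Lambda(p+\xi)-\Lambda(p)$. Hence $\beta=\nabla\Lambda$, and $D^r\beta$ is the posterior cumulant tensor of order $r+1$. In particular, $K$ is the posterior covariance, which is positive definite.

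The log density of $p_{trad}$ is $\Lambda(p)-|p|^2/2$ up to a constant. Its gradient is $\beta(p)-p$ and its Hessian is $D\beta-I$. This identifies the regular fixed points. The cumulant condition is then a restatement of (6).

**Part (ii).** Here $F(z)=Az$ and $\psi_s=e^{-sA}$, so (4) is the scaling law of a template. The example obeys this law, and is strictly convex because $1/a_i>1$.

**Part (iii).** Take $p_0=0$. The unperturbed posterior at $z$ is $\mathcal N(Kz,K)$. Let $\bar\varphi(z)$ be the mean of $\varphi$ under it, and let $E_0$ denote expectation under the unperturbed posterior at $0$. The perturbation adds $\log(1+\varepsilon\bar\varphi)$ and a constant to $\Lambda$. By orthogonality,

$$\bar\varphi(z)=e^{-z\cdot Kz/2}E_0\big[\varphi(X)e^{z\cdot X}\big]=\tfrac16E_0\big[\varphi(X)(z\cdot X)^3\big]+O(|z|^4).$$

So $p_0$ remains a fixed point with the same gain matrix, and $N=-\nabla\log(1+\varepsilon\bar\varphi)$.

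In the second case of the statement, $\partial_1^2\beta_d(0)=\varepsilon E_0[\varphi X_1^2X_d]\ne0$. This is an obstruction, and Theorem 2 applies.

Now let $a_d<2a_1$. Since $\varphi$ has compact support, $\bar\varphi$ and all its derivatives decay faster than any power of $|z|$. For small $\varepsilon$, $j\le2$ and every $M>0$, we therefore have

$$|D^jN(z)|\le C|\varepsilon||z|^{2-j},\qquad |D^jN(z)|\le C_M|\varepsilon||z|^{-M}.$$

For $s\ge0$, the first bound gives $\|N_s\|_{C^2(\mathcal R)}\le C|\varepsilon|e^{-(2a_1-a_d)s}$. For $s\le0$, we have $|e^{-sA}w|\ge e^{a_1|s|}/2$ on $\mathcal R$. The second bound then gives $\|N_s\|_{C^2(\mathcal R)}\le C'_M|\varepsilon|e^{(2a_d-Ma_1)|s|}$.

Taking $M$ large, the integral over $s\in\mathbb R$ is $O(|\varepsilon|)$. Lemma 8 applies with $U=U_*$ and $s_0=-\infty$. ∎

## D Proof of Theorem 4

Given $p_{trad}=p$, the vector $\log p_{ext}$ is Gaussian with mean $\mu+K(\log p-\mu)$ and covariance $(I-K)P$. Hence

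$$\log\beta(p)=\mu+K(\log p-\mu)+\tfrac12\operatorname{diag}\big((I-K)P\big).$$

The matrix $K$ is similar to $(P+\Sigma)^{-1/2}P(P+\Sigma)^{-1/2}$, which is symmetric with spectrum in $(0,1)$. Solving $\log\beta(p)=\log p$ gives the stated $p_0$.

In the new units, $\beta(p)=\exp(K\log p)$. This depends only on $K$, and so does the range supplied by Theorem 2. By Theorem 1, a spread-free optimal curve must operate at $p_0$. It remains to show that (9) is equivalent to the absence of obstructions.

**Necessity.** With $\zeta=p-p_0$,

$$\beta(p)-p_0=K\zeta+\tfrac12\big(K\zeta\odot K\zeta-K(\zeta\odot\zeta)\big)+O(|\zeta|^3).$$

Therefore $\partial_j\partial_l\beta_i(0)=(k_jk_l-k_i)M^i_{jl}$. If $a_j+a_l\le a_i$, then

$$k_jk_l=1-a_j-a_l+a_ja_l>1-a_i=k_i.$$

So any failure of (9) gives an obstruction.

**Sufficiency.** Define $x\odot_sy=e^{sA}(e^{-sA}x\odot e^{-sA}y)$. In the eigenbasis, this product has coefficients $e^{s(a_i-a_j-a_l)}M^i_{jl}$. Under (9), they all tend to zero as $s\to\infty$.

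Let $\beta^{(r)}$ be the Taylor term of degree $r\ge2$. By the power series of $\exp$ and $\log$, it is a linear combination of expressions built from $r$ copies of $\zeta$, using $K$ and $r-1$ entrywise products. Since $K$ commutes with $e^{sA}$, the polynomial $e^{sA}\beta^{(r)}(e^{-sA}\zeta)$ is the same combination with $\odot_s$ in place of $\odot$. It therefore tends to zero.

This rescaling multiplies the coefficient of $z^\alpha$ in coordinate $i$ by $e^{s(a_i-\alpha\cdot a)}$. So every coefficient with $\alpha\cdot a\le a_i$ vanishes.

**Two assets.** If $a_2<2a_1$, condition (9) is empty. Otherwise it says only that $M^2_{11}=0$, that is, $v_1\odot v_1$ is parallel to $v_1$. For $v_1=(x,y)$, this means $xy(x-y)=0$. ∎

## E Proof of Theorem 5

### E.1 The lower bound

Since $u+\pi=F\cdot\nabla u$, Lemma 7 applies with $\rho=c_2/c_1$. Let $\|\cdot\|_s$ be the norm whose unit ball is $S_s-S_s$. Points of $S_s$ have norm at most one, because $0\in S_s$. For $\omega>0$, define the linear subspace

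$$V_\omega=\{w:\text{ there are }w_s\to w\text{ as }s\to\infty\text{ with }\|w_s\|_s=O(e^{\omega s})\}.$$

Fix $\varepsilon\in(0,1)$. The first two steps show that a vector generated at cost $\omega$ lies in $V_{(1+\varepsilon)\omega}$.

**Step 1: the first rule.** Every spatial derivative of $\psi_s$ is bounded on $\mathcal B$, uniformly in $s\ge0$. Indeed, $D^l\psi_s$ solves a linear equation with the uniformly contracting coefficient $-DF(\psi_s)$. Its forcing term is a polynomial in lower derivatives with bounded coefficients, so the claim follows by induction on $l$.

Let $Av=av$, and choose an integer $m>1/\varepsilon$. By Lagrange interpolation, there are constants $\theta_0,\dots,\theta_m$ with $\sum_l\theta_lG(l)=G'(0)$ for every polynomial $G$ of degree at most $m$. Put $\delta=e^{-\varepsilon as}$. Since $D\psi_s(0)=e^{-sA}$, Taylor's theorem gives

$$\sum_{l=0}^m\theta_l\,\psi_s(l\delta v)=\delta e^{-as}v+O(\delta^{m+1})=e^{-(1+\varepsilon)as}\big(v+o(1)\big).$$

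For large $s$, each $l\delta v$ lies in $S_0$, so its image lies in $S_s$. The left side thus has bounded $\|\cdot\|_s$ norm. Hence $v\in V_{(1+\varepsilon)a}$.

**Step 2: the second rule.** Let $m\ge1$ and $w_l\in V_{\omega_l}$ for $l=1,\dots,m$, with approximations $w_{l,s}$. Put $\lambda_l=\kappa e^{-\omega_ls}$ for a small constant $\kappa>0$. For large $s$, there are points $x_l\in S_s$ with $x_l+\lambda_lw_{l,s}\in S_s$. By convexity,

$$x(\tau)=\frac1m\sum_{l=1}^m\big(x_l+\tau_l\lambda_lw_{l,s}\big)\in S_s\quad\text{for all }\tau\in[0,1]^m.$$

Fix $r\ge0$, and form the mixed difference of $\psi_r(x(\tau))$ over the vertices of the cube. By (12), it is a signed sum of $2^m$ points of $S_s$, so its $\|\cdot\|_s$ norm is at most $2^m$.

The mixed difference also equals the integral of $\partial_{\tau_1}\cdots\partial_{\tau_m}\psi_r(x(\tau))$ over the cube. Since $S_s$ shrinks to $\{0\}$, this integral is

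$$\Big(\prod_l\frac{\lambda_l}{m}\Big)\Big(D^m\psi_r(0)[w_1,\dots,w_m]+o(1)\Big).$$

Thus $D^m\psi_r(0)[w_1,\dots,w_m]\in V_{\omega_1+\dots+\omega_m}$ for every $r\ge0$. Subspaces of $\mathbb R^d$ are closed, so differentiating at $r=0$ gives

$$D^mF(0)[w_1,\dots,w_m]\in V_{\omega_1+\dots+\omega_m}.$$

The case $m=1$ shows that each $V_\omega$ is invariant under $A$, and hence under its eigenspace projections. For $m\ge2$ we have $D^mF=-D^m\beta$. Induction over the two rules proves the claim.

**Step 3: an approximate eigenfunction.** Let $w$ have eigenvalue $a$ and be generated at cost $\omega$. Choose a linear functional $\ell$ with $\ell A=a\ell$ and $\ell(w)=1$.

On the polynomials of degree at most $n$ that vanish at $0$, let $\mathcal Lf$ be the Taylor polynomial of $F\cdot\nabla f$ of degree $n$. The map $f\mapsto Df(0)$ is onto and satisfies $D(\mathcal Lf)(0)=Df(0)A$. So the generalized $a$-eigenspace of $\mathcal L$ contains a polynomial $f$ with $Df(0)=\ell$.

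Collect a basis of this generalized eigenspace in a vector $\mathbf f$. Then

$$F\cdot\nabla\mathbf f=Z\mathbf f+O(|z|^{n+1}),$$

where $Z$ is a matrix whose only eigenvalue is $a$. Along trajectories from $\mathcal B$, the error is $O(e^{-(n+1)a_1s/2})$, and $(n+1)a_1/2>1>a$. Variation of constants gives $\sup_{\mathcal B}|f\circ\psi_s|=O(e^{-(1-\varepsilon)as})$. By the second inclusion in (12),

$$\sup_{S_s}|f|=O\big(e^{-(1-\varepsilon)as/\rho}\big).$$

On the other hand, $w\in V_{(1+\varepsilon)\omega}$. So $S_s$ contains two points that differ by $\kappa e^{-(1+\varepsilon)\omega s}w_s$, where $w_s\to w$ and $\kappa>0$ is constant. Since $Df\to\ell$ uniformly on $S_s$, the values of $f$ at these points differ by

$$\kappa e^{-(1+\varepsilon)\omega s}\big(1+o(1)\big).$$

Comparing the last two displays gives $(1+\varepsilon)\omega\ge(1-\varepsilon)a/\rho$. Letting $\varepsilon\to0$, we obtain $\rho\ge a/\omega$. Hence $\rho\ge\rho^*$. ∎

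### E.2 The construction

Let $W_\omega$ be the span of the vectors generated at cost at most $\omega$. Select linearly independent generated vectors in order of increasing cost. This gives an eigenbasis $v_j$, with eigenvalues $a_j$ and costs $b_j$, such that

$$W_\omega=\operatorname{span}\{v_j:b_j\le\omega\}.$$

We use coordinates in this basis. The first rule gives $v_j\in W_{a_j}$, so $1\le a_j/b_j\le\rho^*$. All costs are at least $a_1$. By the second rule, $\nu_{i\alpha}\ne0$ implies $b_i\le\alpha\cdot b$.

Choose $\varepsilon>0$ with $b'_j:=b_j+\varepsilon<1$ for all $j$, and put

$$\tilde u(z)=\sum_j|z_j|^{1/b'_j}.$$

This function is $C^1$ and strictly convex. Since $Az\cdot\nabla\tilde u=\sum_j(a_j/b_j')|z_j|^{1/b'_j}$, we have

$$\frac{\tilde u}{1+\varepsilon/a_1}\le Az\cdot\nabla\tilde u\le\rho^*\tilde u.$$

Next, $|z_j|\le\tilde u^{\,b'_j}$ and $|\partial_i\tilde u|\le C\tilde u^{\,1-b'_i}$. If $\nu_{i\alpha}\ne0$, then $\alpha\cdot b'\ge b'_i+\varepsilon$, because $|\alpha|\ge2$. The remainder in (11) is $O(\tilde u^2)$, because $na_1\ge2$. Hence, near $0$,

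$$|N_i|\le C\tilde u^{\,b'_i+\varepsilon},\qquad N\cdot\nabla\tilde u=O(\tilde u^{\,1+\varepsilon}).$$

Let $u=\tilde u^{\,\lambda}$ with $\lambda=1+2\varepsilon/a_1$. This is an expressive curve. As $z\to0$,

$$\frac{\lambda}{1+\varepsilon/a_1}-o(1)\le\frac{F\cdot\nabla u}{u}\le\lambda\rho^*+o(1).$$

The constant on the left exceeds $1$. The constant on the right is less than $\rho$ when $\varepsilon$ is small. On a sufficiently small ball, we therefore have $0\le\pi\le(\rho-1)u$. ∎
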